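\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage{algorithm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\CE}{\mathrm{CE}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\avg}{avg}

\title{The Sample Complexity of Dimension-Free Decision Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-calibrated predictor lets its users act on its forecasts as though they were correct. Tang, Wu, Wu and Zhang showed that, for losses in a reproducing kernel Hilbert space and users who play a quantal response, any predictor can be made $\epsilon$-decision calibrated without increasing its square loss. Their algorithm uses $\tilde O(\mathrm{poly}(K)\,\beta^4/\epsilon^4)$ samples, where $K$ is the number of actions and $\beta$ is the inverse temperature.

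We determine the sample complexity of this task. For $\beta\ge 2\log K$ and failure probability $\delta$, it is
\[
\Theta\left(\frac{K\beta^2+\log(1/\delta)}{\epsilon^2}\right),
\]
with no hidden logarithms. The predictor we return is deterministic, and its square loss is at most that of the initial predictor, with no additive slack. We also show that the cost of additional actions stops growing at about $K=e^\beta$. For all $K$ and $\beta$, small $\epsilon$ and constant $\delta$, the sample complexity is $\tilde\Theta\big((1+\beta)^2\min\{K,e^\beta\}\big)/\epsilon^2$. In particular, at a fixed temperature, $O(1/\epsilon^2)$ samples serve all finite action sets at once. These results are statistical: we do not show that our algorithm is computationally efficient.
\end{abstract}

\section{Introduction}

One forecast is often shared by many users, each with a different loss function. Such a user would like to compute the expected loss of each action from the forecast and choose accordingly. \emph{Decision calibration}, introduced by Zhao et al.~\cite{zhao}, justifies doing so. It requires that, under the decision rule of any user, the forecast give an unbiased estimate of the average loss of any other user.

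Losses that are nonlinear in the outcome $y$ can be treated as linear functions of a feature vector $\phi(y)$, whose dimension may be infinite. Tang, Wu, Wu and Zhang~\cite{tang} showed that the dimension does not affect the sample size when users play a quantal (softmax) response. Their main theorem post-processes any predictor into an $\epsilon$-decision-calibrated one whose square loss is no larger. The algorithm alternates between finding a violated constraint and correcting it. It runs for $O(\epsilon^{-2})$ rounds, and a round takes $\tilde O(K^2\beta^4/\epsilon^2)$ samples, so the total scales as $\epsilon^{-4}$.\footnote{See Theorems 5.2 and 6.1 in the arXiv version of \cite{tang}. The covering bound in their appendix gives $K^3$ in place of $K^2$. We normalize both norm bounds to one; Section~\ref{sec:pre} explains how to restore them.} They prove no lower bound for this task.

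How many samples does it really require? We answer this question in terms of all of its parameters.

\subsection{Our Results and Techniques}

Our upper bounds are stated in terms of
\begin{equation}\label{eq:D}
\kappa=\min\{K,(1+\beta)e^\beta\},\qquad D=(1+\beta)^2\kappa .
\end{equation}
The range of greatest interest is $\beta\ge2\log K$, where $D=O(K\beta^2)$. The reason is that the guarantee for users in \cite[Proposition 3.2]{tang} is a regret of at most $2\epsilon+(1+\log K)/\beta$, which exceeds $1/2$ outside this range. We begin with a lower bound.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:lower}]
If $\beta\ge2\log K$, post-processing requires $\Omega((K\beta^2+\log(1/\delta))/\epsilon^2)$ samples, even if the square loss may rise by a small constant. For all $K$ and $\beta$ and small $\epsilon$, it requires $\Omega(\min\{K,e^\beta\}/((1+\beta)\epsilon^2))$ samples.
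\end{theorem}

The hard instance hides independent biases at about $K\beta^2$ contexts. An algorithm could try to conceal them by moving its predictions slightly, because the softmax is steep. We rule this out with a test built from the difference of two posterior draws of the biases. This difference has mean zero given everything the algorithm knows.

Our second result is a sharp uniform convergence bound. It also holds when predictions are chosen adaptively.

\begin{theorem}[Informal Statement of Theorems~\ref{thm:uniform} and~\ref{thm:audit}]
Decision calibration can be audited with $O((D+\log(1/\delta))/\epsilon^2)$ samples.
\end{theorem}

The proof writes a quantal response as the winner of a race among Poisson arrivals with Gaussian linear scores. The winner is among the first $M$ arrivals except with probability $O(\kappa^2/M^2)$. The law of these $M$ arrivals is within relative entropy $M\beta^2$ of one fixed prior. Summing over $M\approx\kappa,2\kappa,4\kappa,\dots$ gives a convergent series, which is why no logarithm appears.

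Our main result is that post-processing can be done with the same number of samples.

\begin{theorem}[Informal Statement of Theorem~\ref{thm:main}]
Given any predictor $p_0$ and $O((D+\log(1/\delta))/\epsilon^2)$ samples, one can find a deterministic, $\epsilon$-decision-calibrated predictor whose square loss is at most that of $p_0$.
\end{theorem}

This matches the lower bound up to a constant when $\beta\ge2\log K$. It also reduces the number of samples that ensure regret $\epsilon$ for every user from order $\epsilon^{-8}$ to $O(K\log^2K/\epsilon^4)$, at constant $\delta$.

The algorithm learns a randomized predictor online and then removes the randomness. The obstacle is that fixing an independent random prediction at each context can change the square loss by much more than $\epsilon^2$, which is all the room we have. We therefore replace the prediction by its mean at the most frequent contexts, stopping while their variances still sum to a constant, and fix a random prediction at the others. Smoothness of the response controls the first operation. The variance of the randomized predictor pays for the second.

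\paragraph{Limitations}
The algorithm of \cite{tang} runs in polynomial time given an auditing oracle. Ours evaluates Gaussian integrals and builds a table that may be very large, and we prove no bound on its running time. For $\beta<2\log K$, our upper and lower bounds differ by a factor $O((1+\log D)^4)$. We have not optimized constants.

\section{Related Work}

\paragraph{Calibration and Decision Making}
The closest work is \cite{tang}, whose model we use. To our knowledge, its bound is the best previously known for this problem. It builds on \cite{zhao} and on weighted calibration \cite{lowdegree}, and our algorithm begins with one of its audit-and-patch steps. Our hard instance extends the one that \cite{tang}, following \cite{ghr}, uses against testers under exact best response. Online prediction for many downstream users is studied in \cite{nrrx,lrs}, for finite-dimensional features.

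\paragraph{Online Methods and Derandomization}
Choosing forecasts so that no bettor can become rich is the method of defensive forecasting \cite{vts}; see also \cite{fh}. Farina and Perdomo~\cite{fp} reduce online multicalibration in general to online learning and expected variational inequalities, and our online step follows that pattern. Online-to-batch conversion gives randomized predictors, as in \cite{clnr}. Noarov and Roth~\cite{nr} obtain deterministic ones for scalar outcomes and a finite family $\mathcal T$ of tests, from $\tilde O(\log|\mathcal T|/\epsilon^2)$ samples. We take from them the idea of keeping the forecast at a frequent context near its empirical mean before rounding. Their theorem does not apply here, since our outcomes are vectors, our tests have no finite uniform cover, and we must preserve the square loss. Hu, Tian and Yang~\cite{hty} study calibration error $\epsilon$ with excess loss $\epsilon^2$ for binary online prediction. Our Theorem~\ref{thm:recal} has the same form, and they too control excess loss through quadratic tests.

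\paragraph{Complexity of Softmax Classes}
For independent samples, vector contraction \cite{fr} gives a $\sqrt K$ dependence in Rademacher complexity, up to logarithms of the sample size. Our argument combines the Poisson functional representation \cite{leg}, with log-normal marks as in \cite{br}, and the Gaussian priors of PAC-Bayesian margin bounds \cite{lst}. It uses them at several scales, in the spirit of \cite{ab}, together with the second-order analysis of the Prod algorithm \cite{cms}.

\section{Preliminaries}\label{sec:pre}

\paragraph{Notations}
Let $\Hs$ be a separable real Hilbert space, $B$ its closed unit ball, and $\Pi_B$ the projection onto $B$. Logarithms are natural, and $\log_+t=\max\{0,\log t\}$. The letters $C,c$ denote positive absolute constants that may change between occurrences. A hat on $\E$ denotes a sample average. Standard facts are listed as (F1)--(F5) in Appendix~\ref{app:facts}.

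\subsection{Losses, Predictors and Decision Rules}

A context and an outcome $(x,y)$ are drawn from an unknown distribution, and $Y=\phi(y)\in B$. There are $K\ge2$ actions. A loss has the form $\ell(a,y)=\ip{r_a}{\phi(y)}$ with $r\in B^K$. A predictor is a measurable map $p:\mathcal X\to B$. It estimates the loss of action $a$ by $\ip{r_a}{p(x)}$, and its square loss is $L(p)=\E\|p(x)-Y\|^2$.

Given the prediction $v$, a user with loss vectors $-s_1,\dots,-s_K\in B$ plays the quantal response
\[
q_s(a\mid v)=\frac{e^{\beta\ip{s_a}{v}}}{\sum_{a'}e^{\beta\ip{s_{a'}}{v}}}.
\]
In \cite{tang}, losses and features have norms at most $R_1$ and $R_2$. That setting reduces to ours on replacing $\beta$ by $\beta R_1R_2$ and $\epsilon$ by $\epsilon/(R_1R_2)$. An initial predictor with values outside $B$ can first be projected onto $B$, which does not increase its loss.

\subsection{Decision Calibration and Post-Processing}

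Define the class of \emph{tests}
\[
\Ws=\Big\{w_{r,s}:v\mapsto\sum_aq_s(a\mid v)\,r_a\ \Big|\ r,s\in B^K\Big\}.
\]

\begin{definition}[Decision Calibration \cite{zhao,tang}]
The decision calibration error of $p$ is
\[
\CE(p)=\sup_{w\in\Ws}\E\ip{w(p(x))}{Y-p(x)}.
\]
We write $\widehat{\CE}(p)$ for the same quantity computed on a sample.
\end{definition}

No absolute value is needed, because $\Ws=-\Ws$. Every test maps $B$ into $B$, and every constant map into $B$ is a test. Every test is also $\beta$-Lipschitz: for unit vectors $u,h$, the derivative of $\ip{w_{r,s}(v)}{u}$ in direction $h$ is
\[
\beta\,\mathrm{Cov}_{a\sim q_s(\cdot\mid v)}\big(\ip{r_a}{u},\ip{s_a}{h}\big)\in[-\beta,\beta].
\]
Finally, $\Ws$ is separable in the supremum norm, so the suprema below are measurable.

\begin{definition}[Post-Processing and Auditing]
Both tasks take a predictor $p_0$ and i.i.d.\ samples, and must succeed with probability at least $1-\delta$ for every $p_0$ and every distribution. An \emph{$(\epsilon,\delta)$-post-processor} returns a predictor $p$ with $\CE(p)\le\epsilon$ and $L(p)\le L(p_0)$. An \emph{$(\epsilon,\delta)$-auditor} returns, whenever $\CE(p_0)\ge\epsilon$, a test $w$ with $|\E\ip{w(p_0(x))}{Y-p_0(x)}|\ge\epsilon/2$.
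\end{definition}

Algorithms may toss coins during training, but the predictor they return is a fixed function.

\section{Lower Bound under the Smooth Decision Rule}\label{sec:lower}

A constant predictor can be calibrated cheaply, so a lower bound has to use the constraint on the square loss. In this section $\phi(y)=y$, and the outcome space is the unit ball of a Euclidean space of dimension at least $K(1+\beta)^2$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that every $(\epsilon,\delta)$-post-processor with $\delta\le1/3$ that uses $n$ samples satisfies the following.
\begin{enumerate}
\item[(a)] If $\beta\ge2\log K$ and $\epsilon\le c$, then $n\ge c\,(K\beta^2+\log(1/\delta))/\epsilon^2$. This remains true if the loss requirement is relaxed to $L(p)\le L(p_0)+c$.
\item[(b)] For all $K\ge2$ and $\beta>0$, if $\epsilon\le c/(1+\beta)$, then
\[
n\ge\frac{c}{\epsilon^2}\left(\frac{\min\{K,e^\beta\}}{1+\beta}+\log\frac1\delta\right).
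\]
\end{enumerate}
\end{theorem}

We first describe the instances. Fix an integer $G\ge1$ and $\tau\in(0,1/8]$ with
\begin{equation}\label{eq:params}
\beta\tau\ge40,\qquad 2G\le\min\{K,e^{\beta(1-4\tau)}\}.
\end{equation}
Put $d=\lfloor(\beta\tau/4)^2\rfloor\ge100$ and $N=Gd$. The context $x=(g,i)$ is uniform on $[G]\times[d]$, and $\avg_x$ denotes the average over contexts. Take an orthonormal family consisting of $e_0,e_1,\dots,e_G$ and one vector $f_x$ for each context. For $\sigma\in\{\pm1\}^N$ and $0<h\le\sqrt\tau/2$, set
\[
p_0(x)=\sqrt{1-2\tau}\,e_g+\sqrt\tau f_x,\qquad Y=p_0(x)+\sqrt\tau\,\xi e_0,
\]
where $\xi\in\{\pm1\}$ has conditional mean $h\sigma_x/\sqrt\tau$. Then $\|Y\|=1$ and $\E[Y\mid x]=p_0(x)+h\sigma_xe_0$.

Draw $\sigma$ uniformly. The likelihood factors over contexts, so the coordinates of $\sigma$ are independent given the sample. Let $\bar\sigma_x$ be their posterior means.

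\begin{lemma}\label{lem:posterior}
If $n\le10^{-7}N\tau/h^2$, then $\E\bar\sigma_x^2\le10^{-3}$ for every $x$.
\end{lemma}
\begin{proof}
Two signs with means $\gamma$ and $-\gamma$, where $0<\gamma\le1/2$, have relative entropy $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. So the laws of the observations at $x$ under $\sigma_x=1$ and $\sigma_x=-1$ have relative entropy at most $3nh^2/(N\tau)$. Their total variation distance equals $\E|\bar\sigma_x|$, which is at least $\E\bar\sigma_x^2$. Apply Pinsker's inequality.
\end{proof}

Next we define a test $w_\Delta$ for each $\Delta\in\{-1,0,1\}^N$. Let $k=\lfloor K/(2G)\rfloor$ and $t_g=\sqrt{\tau/d}\sum_i\Delta_{(g,i)}f_{(g,i)}$. For each $g$ and each choice of sign, give $k$ actions the parameters
\[
s=\sqrt{1-2\tau}\,e_g\pm t_g,\qquad r=\pm e_0 .
\]
The remaining actions have $s=r=0$.

\begin{lemma}\label{lem:test}
Let $x=(g,i)$ have $\Delta_x\ne0$, and let $v=p_0(x)+\zeta$ with $\|\zeta\|\le\tau/100$ and $|\ip{t_g}{\zeta}|\le\tau/(2\sqrt d)$. Then $\Delta_x\ip{w_\Delta(v)}{e_0}\ge0.9$.
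\end{lemma}
\begin{proof}
The weights $e^{\beta\ip{s}{v}}$ of the $2k$ actions of group $g$ sum to at least $2ke^{\beta(1-2.01\tau)}$. Every other $s$ is orthogonal to $p_0(x)$, so the other weights sum to at most $Ke^{0.01\beta\tau}\le4Gke^{0.01\beta\tau}$. By \eqref{eq:params}, the response lies outside group $g$ with probability at most $e^{-40}$. Given that it lies in the group, $\ip{r}{e_0}$ has mean $\tanh(\beta\ip{t_g}{v})$. Finally, $\Delta_x\beta\ip{t_g}{v}\ge\beta\tau/(2\sqrt d)\ge2$, and $\tanh2>0.96$.
\end{proof}

\begin{proposition}\label{prop:lower}
Assume \eqref{eq:params} and $\epsilon\le10^{-5}\tau$. An algorithm that achieves $\CE(p)\le\epsilon$ and $L(p)\le L(p_0)+10^{-7}\tau^2$ with probability at least $2/3$ on every instance needs $n\ge cG\beta^2\tau^3/\epsilon^2$ samples. So does an $(\epsilon,1/3)$-auditor.
\end{proposition}
\begin{proof}
Take $h=8\epsilon$, and suppose that $n\le10^{-7}N\tau/h^2$. Let $p$ be the output, and write $\zeta_x=p(x)-p_0(x)$. Draw $\sigma'$ from the posterior, independently of $(\sigma,p)$ given the sample, and put $\Delta=(\sigma-\sigma')/2$. Given the sample and $p$, the coordinates of $\Delta$ are independent and symmetric. We consider three events.

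First, $(\sigma',p)$ has the same law as $(\sigma,p)$. So with probability at least $1/3$, $p$ meets both requirements for both $\sigma$ and $\sigma'$. In that case $\avg_x\|\zeta_x-h\sigma_xe_0\|^2\le h^2+10^{-7}\tau^2$, and therefore
\[
\avg_x\|\zeta_x\|^2\le4h^2+2\cdot10^{-7}\tau^2\le10^{-6}\tau^2 .
\]
Hence at most $0.01N$ contexts have $\|\zeta_x\|>\tau/100$.

Second, given the sample and $p$, we have $\E\ip{t_g}{\zeta_x}^2\le\tau\|\zeta_x\|^2/d$. A context with $\|\zeta_x\|\le\tau/100$ therefore has $|\ip{t_g}{\zeta_x}|>\tau/(2\sqrt d)$ with probability at most $4\cdot10^{-4}\tau\le10^{-4}$. With probability at least $0.99$, there are at most $0.01N$ such contexts.

Third, Lemma~\ref{lem:posterior} gives $\avg_x\bar\sigma_x^2\le0.1$ with probability at least $0.99$. For such a sample, the fraction of contexts with $\Delta_x\ne0$ has conditional mean $\avg_x(1-\bar\sigma_x^2)/2\ge0.45$ and conditional variance at most $1/400$. By Chebyshev's inequality, this fraction is at least $0.2$ with overall probability at least $0.95$.

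The three events hold together with positive probability. Apply the test $w_\Delta$ under $\sigma$ and the test $-w_\Delta$ under $\sigma'$. By Lemma~\ref{lem:test},
\[
2\epsilon\ge\CE_\sigma(p)+\CE_{\sigma'}(p)\ge2h\avg_x\Delta_x\ip{w_\Delta(p(x))}{e_0}\ge16\epsilon\,(0.9\cdot0.18-0.02)>2\epsilon .
\]
This contradiction shows that $n>10^{-7}N\tau/h^2\ge cG\beta^2\tau^3/\epsilon^2$.

For an auditor, take $h=2\epsilon$. Lemma~\ref{lem:test} with $\Delta=\sigma$ and $\zeta=0$ gives $\CE_\sigma(p_0)\ge1.8\epsilon$. A valid output $w$ must satisfy $|\avg_x\sigma_x\ip{w(p_0(x))}{e_0}|\ge1/4$. If $n\le10^{-7}N\tau/h^2$, this average has second moment at most $\E\avg_x\bar\sigma_x^2+1/N\le0.011$. The auditor then succeeds with probability at most $0.176$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Consider a single context with $Y\in\{\pm e_0\}$ and $\E Y=\pm2\epsilon e_0$. Constant tests give $\CE(p)\ge\|\E Y-p\|$, so a post-processor identifies the sign with probability $1-\delta$. By data processing, $12n\epsilon^2\ge(1-2\delta)\log\frac{1-\delta}{\delta}\ge c\log(1/\delta)$. This gives the terms in $\delta$. It also proves both parts when $\beta<320$, since $K\beta^2$ in (a) and $\min\{K,e^\beta\}$ in (b) are then bounded by absolute constants.

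For $\beta\ge320$, apply Proposition~\ref{prop:lower}. In (a), take $\tau=1/8$ and $G=\lfloor K/2\rfloor$. In (b), take $\tau=40/\beta$ and $G=\lfloor\frac12\min\{K,e^{\beta-160}\}\rfloor$.
\end{proof}

\section{Auditing of Decision Calibration at the Optimal Rate}\label{sec:audit}

We derive our bounds on $\Ws$ from one statement about a betting game. A \emph{batch} is a Borel probability measure $\nu$ on $B\times2B$, thought of as the law of a prediction and its residual. For a bounded measurable $F:B\to\Hs$, write
\[
\nu(F)=\int\ip{F(v)}{u}\,d\nu(v,u).
\]
In round $t$, a \emph{strategy} uses the batches $\nu_1,\dots,\nu_{t-1}$ to choose, measurably, a map $F_t:B\to\frac14B$. Its \emph{wealth} is $W_0=1$, $W_t=W_{t-1}(1+\nu_t(F_t))$, which is always positive.

\begin{theorem}\label{thm:bet}
For every $\eta\in(0,1/8]$ there is a strategy such that, for every $n$ and every sequence of batches,
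\[
\sup_{w\in\Ws}\sum_{t=1}^n\nu_t(w)\le C\left(\frac{D+\log_+W_n}{\eta}+\eta n\right).
\]
\end{theorem}

The proof, by the Poisson race described in the introduction, is in Appendix~\ref{app:bet}. We now draw three consequences.

\begin{theorem}[Uniform Convergence]\label{thm:uniform}
Let $\nu_1,\dots,\nu_n$ be random batches adapted to a filtration $(\mathcal F_t)$, and let $\bar\nu_t=\E[\nu_t\mid\mathcal F_{t-1}]$. For every $\Lambda\ge D$, with probability at least $1-e^{-\Lambda}$,
\[
\sup_{w\in\Ws}\Big|\frac1n\sum_{t=1}^n\big(\bar\nu_t(w)-\nu_t(w)\big)\Big|\le C\sqrt{\Lambda/n}.
\]
The expectation of the left side is at most $C\sqrt{D/n}$.
\end{theorem}
\begin{proof}
The left side is at most $4$, so we may assume that $\eta=\sqrt{\Lambda/n}\le1/8$. Let $\check\nu_t$ be the image of $\nu_t$ under $(v,u)\mapsto(v,-u)$. Run the strategy of Theorem~\ref{thm:bet} on the batches $(\bar\nu_t+\check\nu_t)/2$. Its wealth is a positive martingale with mean one, so $\log W_n\le\Lambda$ with probability at least $1-e^{-\Lambda}$. The first claim follows from Theorem~\ref{thm:bet} and $\Ws=-\Ws$. The second follows by integrating the tail, since $D\ge1$.
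\end{proof}

\begin{theorem}[Auditing]\label{thm:audit}
Maximizing $\hat\E\ip{w(p_0(x))}{Y-p_0(x)}$ over $\Ws$, to within $\epsilon/4$, is an $(\epsilon,\delta)$-auditor when $n\ge C(D+\log(1/\delta))/\epsilon^2$.
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:uniform} to the point masses at $(p_0(x_t),Y_t-p_0(x_t))$, with $\Lambda=D+\log(1/\delta)$. Every empirical value is then within $\epsilon/8$ of its expectation.
\end{proof}

By Proposition~\ref{prop:lower}, this is optimal for constant $\delta$, small $\epsilon$ and $\beta\ge\max\{320,2\log K\}$. The last consequence allows residuals of unequal sizes.

\begin{lemma}\label{lem:weighted}
Let $(V_z,U_z)$, $z\in[N]$, be independent, finitely supported random elements of $B\times\Hs$. Then
\[
\E\sup_{w\in\Ws}\sum_z\big(\ip{w(V_z)}{U_z}-\E\ip{w(V_z)}{U_z}\big)\le C\Big(D\sum_z\E\|U_z\|^2\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
By symmetrization and Jensen's inequality, it suffices to prove
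\[
\E\sup_w\sum_z\sigma_z\ip{w(v_z)}{u_z}\le C\Big(D\sum_z\|u_z\|^2\Big)^{1/2}
\]
for fixed $(v_z,u_z)$ and independent uniform signs $\sigma_z$. Rescale so that $\sum_z\|u_z\|^2=N$. Let $\zeta_z$ be a sum of $k_z=1+\lfloor\|u_z\|^2\rfloor$ fresh uniform signs, so that $\sum_zk_z\le2N$. Since $\E\zeta_z^2=k_z$ and $\E\zeta_z^4\le3k_z^2$, H\"older's inequality gives $\E|\zeta_z|\ge\sqrt{k_z/3}$. Hence $u_z'=u_z/\E|\zeta_z|$ lies in $2B$.

Apply Theorem~\ref{thm:uniform} with one point mass at $(v_z,\pm u_z')$ for each fresh sign. This gives $\E\sup_w\sum_z\zeta_z\ip{w(v_z)}{u_z'}\le C\sqrt{DN}$. Now replace $\zeta_z$ by $\sigma_z|\zeta_z|$, which has the same law, and move the expectation over the $|\zeta_z|$ inside the supremum.
\end{proof}

\section{A Sample-Optimal Algorithm for Decision Calibration}\label{sec:alg}

\begin{theorem}[Main Theorem]\label{thm:main}
For every separable $\Hs$, $K\ge2$, $\beta>0$ and $\epsilon,\delta\in(0,1)$, there is an $(\epsilon,\delta)$-post-processor that uses at most
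\[
C\,\frac{(1+\beta)^2\min\{K,(1+\beta)e^\beta\}+\log(1/\delta)}{\epsilon^2}
\]
samples. Its output $p(x)$ is a deterministic function of $p_0(x)$.
\end{theorem}

For $\beta\ge2\log K$ this matches Theorem~\ref{thm:lower}(a). For $\beta<2\log K$ it is within a factor $C(1+\beta)^4$ of Theorem~\ref{thm:lower}(b), and in that range $\beta\le2\log D$.

Most of the work goes into a version that allows a small increase in loss. Throughout this section,
\[
\Lambda\ge\max\{D,2\},\qquad n\ge64\Lambda,\qquad\alpha=\sqrt{\Lambda/n}.
\]

\begin{theorem}\label{thm:recal}
Given a predictor $p_1$ and $5n$ samples, Algorithm~\ref{alg} returns a function $p$ of $p_1(x)$ such that, with probability at least $1-12e^{-\Lambda}$,
\[
\CE(p)\le C\alpha\qquad\text{and}\qquad L(p)\le L(p_1)+C\alpha^2 .
\]
\end{theorem}

\begin{algorithm}[ht]
\caption{\texttt{BetAndRound}}\label{alg}
\textbf{Input:} a predictor $p_1$ and a fixed dense sequence $b_1,b_2,\dots$ in $B$. Each step uses $n$ fresh samples.
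\begin{enumerate}
\item \textbf{Discretize.} Let $k(x)$ be the first $k$ with $\|b_k-p_1(x)\|\le1/n$, and let $N$ be its largest value on the sample. From now on the context is $z=\min\{k(x),N\}$.

\item \textbf{Estimate means.} Let $n_z$ be the number of samples with context $z$, and let $\hat m_z$ be the average of their $Y$ (zero if $n_z=0$). Put $\omega_z=\min\{1,\alpha^2n_z\}$.

\item \textbf{Forecast.} Start three bettors with wealth $1$. For $t=1,\dots,n$:
\begin{enumerate}
\item At context $z$, the bettors propose the maps
\[
F_t(v),\qquad (b_z-v)/32,\qquad\omega_z(\hat m_z-v)/32,
\]
where $F_t$ comes from Theorem~\ref{thm:bet} with $\eta=\alpha$. Let $\bar F_{t,z}$ be their average, weighted by current wealth.
\item For each $z$, let $\pi_{t,z}$ be the uniform distribution on the list $v_1,\dots,v_{n^2}$, where $v_1=0$ and $v_{l+1}=\Pi_B(v_l+\bar F_{t,z}(v_l)/n)$.
\item Read $(z_t,Y_t)$. Let $\nu_t$ be the law of $(V,Y_t-V)$ for $V\sim\pi_{t,z_t}$. Multiply the wealth of each bettor by $1+\nu_t(F)$, where $F$ is its proposal at $z_t$.
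\end{enumerate}
Put $\pi_z=\frac1n\sum_t\pi_{t,z}$. For $V_z\sim\pi_z$, let $\bar v_z=\E V_z$ and $d_z^2=\E\|V_z-\bar v_z\|^2$.

\item \textbf{Round.} Let $\hat\mu_z$ be the sample frequency of $z$, and put
\[
\hat T=\sum_z\hat\mu_zd_z^2,\qquad A=\{z:\hat\mu_z>10^{-4}\hat T\}.
\]
A \emph{candidate} $p$ has $p(z)=\bar v_z$ for $z\in A$, and independent values $p(z)\sim\pi_z$ for $z\notin A$. Draw $\lceil2\Lambda\rceil$ independent candidates.

\item \textbf{Select.} Return the candidate that minimizes $\max\{\widehat{\CE}(p)/\alpha,\ \hat J(p)/\alpha^2\}$, where
\[
\hat J(p)=\hat\E\Big[\|p(z)-Y\|^2-\|b_z-Y\|^2+\tfrac18\|p(z)-b_z\|^2\Big].
\]
\end{enumerate}
\end{algorithm}

We analyze each step conditionally on the earlier ones. After Step 1, let $\mu_z$ be the probability of context $z$, let $m_z=\E[Y\mid z]$, and let $b$ be the predictor $z\mapsto b_z$. Contexts of probability zero play no role.

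\subsection{Learning a Randomized Predictor}

\begin{lemma}\label{lem:disc}
With probability at least $1-e^{-\Lambda}$, we have $L(b)\le L(p_1)+8\alpha^2$.
\end{lemma}
\begin{proof}
Let $N_0$ be the least integer with $\Pr[k(x)>N_0]\le\alpha^2$. Then $\Pr[k(x)\ge N_0]>\alpha^2$, so $\Pr[N<N_0]\le(1-\alpha^2)^n\le e^{-\Lambda}$. On $B$, the square loss is $4$-Lipschitz in the prediction and at most $4$. So $N\ge N_0$ implies $L(b)\le L(p_1)+4/n+4\alpha^2$.
\end{proof}

The population counterpart of $\omega_z$ is $\bar\omega_z=\min\{1,\Lambda\mu_z\}$. Let $U=\{z:n_z<n\mu_z/2\}$ be the set of undercounted contexts. Then $\omega_z\le\bar\omega_z$ on $U$, and $\bar\omega_z\le2\omega_z$ off $U$.

\begin{lemma}\label{lem:anchor}
With probability at least $1-2e^{-\Lambda}$,
\[
\sum_{z\in U}\mu_z\bar\omega_z\le32\alpha^2\qquad\text{and}\qquad\sum_z\mu_z\omega_z\|\hat m_z-m_z\|^2\le192\alpha^2 .
\]
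\end{lemma}
\begin{proof}
For any set $S$ of contexts, (F3) applied to their total count gives $\Pr[S\subseteq U]\le\prod_{z\in S}e^{-n\mu_z/8}$. Put $a_z=n\mu_z\bar\omega_z/16$. Then
\[
(e^{a_z}-1)e^{-n\mu_z/8}\le a_ze^{-n\mu_z/16}\le\bar\omega_z\le\Lambda\mu_z .
\]
Expanding the product $\prod_z\big(1+(e^{a_z}-1)\mathbf 1[z\in U]\big)$ now gives $\E\exp(\sum_{z\in U}a_z)\le e^\Lambda$. The first bound follows from Markov's inequality.

For the second, condition on the counts. The variables $X_z=n_z\|\hat m_z-m_z\|^2$ are independent, and $\Pr[X_z>t]\le2e^{-t/8}$ by (F2). Hence $\E e^{X_z/16}\le3$, and $\E e^{\lambda X_z/16}\le3^\lambda$ for $\lambda\in[0,1]$ by Jensen's inequality. For $z\notin U$, put $\lambda_z=n\mu_z\omega_z/(2n_z)$. Then $\lambda_z\le\min\{1,\Lambda\mu_z/2\}$, so
\[
\E\exp\Big(\frac n{32}\sum_{z\notin U}\mu_z\omega_z\|\hat m_z-m_z\|^2\Big)\le3^{\Lambda/2}\le e^\Lambda .
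\]
Thus contexts outside $U$ contribute at most $64\alpha^2$, with probability at least $1-e^{-\Lambda}$. By the first bound, contexts in $U$ contribute at most $4\cdot32\alpha^2$.
\end{proof}

In the next lemma, expectations are over $V_z\sim\pi_z$ only, and $e_z^2=\E\|V_z-m_z\|^2$.

\begin{lemma}\label{lem:random}
Suppose that the bounds of Lemma~\ref{lem:anchor} hold. With probability at least $1-3e^{-\Lambda}$ over Step 3,
\begin{align}
\sup_{w\in\Ws}\sum_z\mu_z\E\ip{w(V_z)}{m_z-V_z}&\le C\alpha,\label{eq:cal}\\
\sum_z\mu_z\Big(e_z^2-\|b_z-m_z\|^2+\tfrac12\E\|V_z-b_z\|^2\Big)&\le C\alpha^2,\label{eq:loss}\\
\sum_z\mu_z\bar\omega_ze_z^2&\le C\alpha^2.\label{eq:near}
\end{align}
\end{lemma}
\begin{proof}
By (F1), $\E_{V\sim\pi_{t,z}}\ip{\bar F_{t,z}(V)}{y-V}\le1/n$ for every $y\in B$. The total wealth is therefore multiplied in each round by $1+\nu_t(\bar F_{t,z_t})\le1+1/n$. So every bettor ends with wealth at most $3e$.

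For the first bettor, Theorem~\ref{thm:bet} gives $\sup_w\frac1n\sum_t\nu_t(w)\le C\alpha$. The laws $\pi_{t,z}$ are fixed before $(z_t,Y_t)$ is read, so $\frac1n\sum_t\bar\nu_t(w)$ equals the sum in \eqref{eq:cal}. Theorem~\ref{thm:uniform} now proves \eqref{eq:cal}.

Each of the other bettors proposes $o_z(c_z-v)/32$, where $(o_z,c_z)$ is $(1,b_z)$ or $(\omega_z,\hat m_z)$. Write its wealth as $W_t=W_{t-1}(1+\xi_t)$. Then $|\xi_t|\le1/8$ and
\[
\xi_t^2\le\frac{4o_{z_t}}{32^2}\,\E_{V\sim\pi_{t,z_t}}\|c_{z_t}-V\|^2 .
\]
Since $(1+\xi)^{-1}\le1-\xi+2\xi^2$ for $\xi\ge-1/2$, the process
\[
W_t^{-1}\exp\Big(\sum_{i\le t}\E[\xi_i-2\xi_i^2\mid\mathcal F_{i-1}]\Big)
\]
is a supermartingale. With probability at least $1-e^{-\Lambda}$, the sum in the exponent at $t=n$ is therefore at most $\Lambda+\log(3e)\le3\Lambda$. Multiplying by $64/n$ gives
\[
\sum_z\mu_zo_z\,\E\Big[2\ip{c_z-V_z}{m_z-V_z}-\tfrac12\|c_z-V_z\|^2\Big]\le192\alpha^2 .
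\]
The expectation equals $e_z^2-\|c_z-m_z\|^2+\frac12\E\|V_z-c_z\|^2$. For the second bettor, this is \eqref{eq:loss}. For the third, Lemma~\ref{lem:anchor} gives $\sum_z\mu_z\omega_ze_z^2\le384\alpha^2$. Then \eqref{eq:near} follows from
\[
\sum_z\mu_z\bar\omega_ze_z^2\le2\sum_z\mu_z\omega_ze_z^2+4\sum_{z\in U}\mu_z\bar\omega_z.\qedhere
\]
\end{proof}

\subsection{Rounding While Preserving the Square Loss}

Let $T=\sum_z\mu_zd_z^2$. The set $A$ is chosen so that both of the following bounds hold.

\begin{lemma}\label{lem:split}
We always have $\sum_{z\in A}d_z^2\le10^4$. With probability at least $1-2e^{-\Lambda}$ over the sample of Step 4,
\[
\sum_{z\notin A}\mu_z^2d_z^2\le(T/50+800\alpha^2)^2 .
\]
\end{lemma}
\begin{proof}
If $\hat T>0$, the first claim follows from $\hat T\ge10^{-4}\hat T\sum_{z\in A}d_z^2$. If $\hat T=0$, then $d_z=0$ on $A$.

Since $d_z^2\le1$, we have $\E e^{n\hat T}\le e^{(e-1)nT}$. So $\hat T\le2T+\alpha^2$ with probability at least $1-e^{-\Lambda}$. Let $U'=\{z:\mu_z>16\alpha^2,\ \hat\mu_z<\mu_z/2\}$. By (F3),
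\[
\E\sum_{z\in U'}\mu_z^2d_z^2\le e^{-\Lambda}\sum_z\mu_zd_z^2\cdot\mu_ze^{-n\mu_z/16}\le\frac{16T}{n}e^{-\Lambda}.
\]
So $\sum_{z\in U'}\mu_z^2d_z^2\le16\alpha^2T$ with probability at least $1-e^{-\Lambda}$. On these two events, every $z\notin A\cup U'$ has
\[
\mu_z\le\max\{16\alpha^2,\,2\cdot10^{-4}\hat T\}\le4\cdot10^{-4}T+16\alpha^2 .
\]
Hence $\sum_{z\notin A}\mu_z^2d_z^2\le4\cdot10^{-4}T^2+32\alpha^2T$, which proves the claim.
\end{proof}

Write $\|p-b\|_\mu^2=\sum_z\mu_z\|p(z)-b_z\|^2$ and $\Psi(p)=L(p)-L(b)+\frac14\|p-b\|_\mu^2$.

\begin{lemma}\label{lem:round}
Suppose that the bounds of Lemmas~\ref{lem:random} and~\ref{lem:split} hold. With probability at least $1/2$, a candidate $p$ satisfies $\CE(p)\le C\alpha$ and $\Psi(p)\le C\alpha^2$.
\end{lemma}
\begin{proof}
\emph{Loss.} We have $\Psi(p)=\sum_z\mu_z\psi_z(p(z))$, where
\[
\psi_z(v)=\|v-m_z\|^2-\|b_z-m_z\|^2+\tfrac14\|v-b_z\|^2
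\]
is convex and $5$-Lipschitz on $B$. Convexity, \eqref{eq:loss} and $\E\|V_z-b_z\|^2\ge d_z^2$ give
\[
\E\Psi(p)\le\sum_z\mu_z\E\psi_z(V_z)\le C\alpha^2-T/4 .
\]
By independence, $\mathrm{Var}\,\Psi(p)\le25\sum_{z\notin A}\mu_z^2d_z^2$. By Lemma~\ref{lem:split}, twice the standard deviation is at most $T/5+8000\alpha^2$. Chebyshev's inequality gives $\Psi(p)\le C\alpha^2$ with probability at least $3/4$.

\emph{Calibration.} By \eqref{eq:cal}, $\CE(p)\le C\alpha+\sup_w\sum_z\mathrm{err}_z(w)$, where
\[
\mathrm{err}_z(w)=\mu_z\big(\ip{w(p(z))}{m_z-p(z)}-\E\ip{w(V_z)}{m_z-V_z}\big).
\]
Call $z$ \emph{heavy} if $\mu_z>1/\Lambda$, and \emph{light} otherwise. By \eqref{eq:near},
\[
\sum_{\text{heavy}}\mu_ze_z^2\le C\alpha^2,\qquad\sum_{\text{light}}\mu_z^2e_z^2\le C/n .
\]
We bound the expected supremum separately over three sets of contexts.
\begin{itemize}
\item The heavy contexts contribute at most $2\sum_{\text{heavy}}\mu_ze_z\le C\alpha$, by Cauchy--Schwarz.
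\item For light $z\in A$, we have $\mathrm{err}_z(w)=\mu_z\E\ip{w(\bar v_z)-w(V_z)}{m_z-V_z}\le\beta\mu_zd_ze_z$. By Cauchy--Schwarz and Lemma~\ref{lem:split}, these terms sum to at most $C\beta/\sqrt n$. This is at most $C\alpha$, since $\beta^2\le\Lambda$.
\item The light contexts outside $A$ contribute at most $C\sqrt{D/n}\le C\alpha$, by Lemma~\ref{lem:weighted} with $U_z=\mu_z(m_z-V_z)$.
\end{itemize}
Thus $\E\,\CE(p)\le C\alpha$. As $\CE(p)\ge0$, Markov's inequality gives $\CE(p)\le C\alpha$ with probability at least $3/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recal}]
The bounds of Lemmas~\ref{lem:disc}--\ref{lem:split} all hold except with probability $8e^{-\Lambda}$. Given them, some candidate satisfies the conclusion of Lemma~\ref{lem:round}, except with probability $2^{-2\Lambda}\le e^{-\Lambda}$.

Fix a candidate $p$. Theorem~\ref{thm:uniform} gives $|\widehat{\CE}(p)-\CE(p)|\le C\alpha$, except with probability $e^{-2\Lambda}$. The quantity averaged in $\hat J(p)$ has absolute value at most $5\|p(z)-b_z\|\le10$. By Bernstein's inequality, except with probability $2e^{-2\Lambda}$, $\hat J(p)$ differs from its mean by at most
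\[
C(\alpha\|p-b\|_\mu+\alpha^2)\le\tfrac18\|p-b\|_\mu^2+C\alpha^2 .
\]
In that case
\[
L(p)-L(b)-C\alpha^2\le\hat J(p)\le\Psi(p)+C\alpha^2 .
\]
There are at most $e^\Lambda$ candidates, so these estimates hold for all of them except with probability $3e^{-\Lambda}$. The minimum in Step 5 is then at most $C$. Hence the selected candidate has $\CE(p)\le C\alpha$ and $L(p)\le L(b)+C\alpha^2$. Lemma~\ref{lem:disc} completes the proof.
\end{proof}

\subsection{Removing the Slack in the Loss}

One audit-and-patch step either certifies $p_0$ or lowers the loss enough to pay for Algorithm~\ref{alg}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\Lambda=D+\log(13/\delta)$ and $n=\lceil C_0\Lambda/\epsilon^2\rceil$, where $C_0$ is a large absolute constant. Draw $n$ samples. By Theorem~\ref{thm:uniform}, except with probability $e^{-\Lambda}$, the empirical value of every test on $p_0$ is within $\epsilon/4$ of its expectation.

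If $\widehat{\CE}(p_0)\le3\epsilon/4$, return $p_0$, which meets both requirements. Otherwise choose a test $w$ with empirical value above $3\epsilon/4$, and put $p_1(x)=\Pi_B\big(p_0(x)+\frac\epsilon2w(p_0(x))\big)$. Then
\[
L(p_1)\le L(p_0)-\epsilon\,\E\ip{w(p_0(x))}{Y-p_0(x)}+\epsilon^2/4\le L(p_0)-\epsilon^2/4 .
\]
Run Algorithm~\ref{alg} on $p_1$ with $5n$ fresh samples. For $C_0$ large enough, Theorem~\ref{thm:recal} gives $\CE(p)\le\epsilon$ and $L(p)\le L(p_1)+\epsilon^2/4\le L(p_0)$. The total failure probability is at most $13e^{-\Lambda}\le\delta$.
\end{proof}

\paragraph{All Action Sets at Once}
The strategy in Appendix~\ref{app:bet} uses $K$ only through the bound $\kappa$ of Lemma~\ref{lem:envelope}. If we set $\kappa=(1+\beta)e^\beta$, every proof applies unchanged to the union of the classes $\Ws$ over all finite $K$. So $O\big(((1+\beta)^3e^\beta+\log(1/\delta))/\epsilon^2\big)$ samples give one predictor that is $\epsilon$-decision calibrated for every finite action set. By Theorem~\ref{thm:lower}(b), $e^\beta$ cannot be replaced by $e^{(1-c)\beta}$ for any $c>0$.

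\paragraph{Form of the Output}
Suppose that $\Hs$ is the reproducing kernel Hilbert space of $\phi$. We may take each $b_k$ to be a finite linear combination of features. Every prediction of Algorithm~\ref{alg} lies in the span of $b_1,\dots,b_N$ and the observed features. So, as in \cite{tang}, users can compute their estimated losses from finitely many values $\ell(a,y_i)$.

\appendix

\section{Useful Lemmas}\label{app:facts}

\begin{itemize}
\item[(F1)] \emph{Projected gradient ascent} \cite{zink}. Let $\mathcal C$ be a closed convex subset of a Hilbert space with $0\in\mathcal C$. Let $\rho_1=0$ and $\rho_{t+1}=\Pi_{\mathcal C}(\rho_t+\eta G_t)$, for arbitrary vectors $G_t$. For every $\rho\in\mathcal C$,
\[
\sum_t\ip{G_t}{\rho-\rho_t}\le\frac{\|\rho\|^2}{2\eta}+\frac\eta2\sum_t\|G_t\|^2 .
\]
\item[(F2)] \emph{Hoeffding's inequality in Hilbert space} \cite{pinelis}. If $X_1,\dots,X_k\in\Hs$ are independent and centered with $\|X_i\|\le2$, then $\Pr[\|\sum_iX_i\|\ge t]\le2e^{-t^2/(8k)}$.
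\item[(F3)] \emph{Chernoff and Bernstein inequalities.} A binomial variable with mean $\lambda$ is below $\lambda/2$ with probability at most $e^{-\lambda/8}$. The average of $n$ i.i.d.\ variables in $[-a,a]$ with variance $s^2$ is within $C(s\sqrt{t/n}+at/n)$ of its mean, with probability at least $1-2e^{-t}$.
\item[(F4)] \emph{Change of measure.} For probability measures $P,Q$ and bounded measurable $f$, we have $\E_Qf\le\KL(Q\|P)+\log\E_Pe^f$.
\item[(F5)] \emph{Mecke's formula} \cite[Theorem 4.1]{lp}. For a Poisson process $\Xi$ with $\sigma$-finite intensity $\lambda$ and measurable $f\ge0$, we have $\E\sum_{x\in\Xi}f(x,\Xi)=\int\E f(x,\Xi+\delta_x)\,d\lambda(x)$.
\end{itemize}

\section{A Betting Strategy against Quantal Responses}\label{app:bet}

We first bound the effective number of actions. Fix $s\in B^K$, and put $\bar q_a=\sup_{v\in B}q_s(a\mid v)$ and $S=\sum_a\bar q_a$.

\begin{lemma}\label{lem:envelope}
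We have $1/K\le\bar q_a\le e^{2\beta}/K$ for every $a$, and $1\le S\le\kappa$.
\end{lemma}
\begin{proof}
The bounds on $\bar q_a$ follow from taking $v=0$ and from $|\ip{s_a}{v}|\le1$. Clearly $1\le S\le K$. Order the actions so that $\bar q_1\ge\dots\ge\bar q_K$. Fix $M\le K$, and let $\bar s$ be the mean of $s_1,\dots,s_M$. By Jensen's inequality, the denominator of $q_s(a\mid v)$ is at least $Me^{\beta\ip{\bar s}{v}}$. Hence $\bar q_a\le e^{\beta\|s_a-\bar s\|}/M$. Since $\frac1M\sum_{a\le M}\|s_a-\bar s\|^2\le1$, some $a\le M$ has $\|s_a-\bar s\|\le1$. So $\bar q_M\le\bar q_a\le e^\beta/M$. Therefore
\[
S\le\int_0^K\min\Big\{\frac{e^{2\beta}}K,\frac{e^\beta}t\Big\}\,dt=(1+\beta)e^\beta.\qedhere
\]
\end{proof}

\paragraph{The Prior}
Fix an orthonormal basis of $\Hs\oplus\R$, and identify vectors with their coordinate sequences. For $v\in B$, let $\tilde v=(v,1)$. For a real sequence $g$, let $g(v)=\sum_kg^{(k)}\tilde v^{(k)}$ if the series converges, and $g(v)=0$ otherwise. This is jointly measurable in $(g,v)$. If $g$ has independent standard Gaussian coordinates and $v$ is fixed, the series converges almost surely and $g(v)\sim N(0,\|\tilde v\|^2)$.

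Let $P$ be the law of $\theta=(\Gamma_i,g_i)_{i\ge1}$, where $\Gamma_1<\Gamma_2<\cdots$ are the arrival times of a unit-rate Poisson process, and the $g_i$ are i.i.d.\ standard Gaussian sequences independent of these times. Write $\theta_{\le M}$ for the first $M$ pairs. The winner among them is
\[
I_M(\theta,v)=\arg\max_{i\le M}\big(g_i(v)-\log\Gamma_i\big),
\]
with ties broken toward the smallest index. Neither $P$ nor $I_M$ depends on $s$.

\begin{lemma}\label{lem:race}
For every $s\in B^K$ there is a joint law $Q$ of $\theta$ and a sequence of actions $\mathbf a=(a_i)_{i\ge1}$ with the following properties.
\begin{enumerate}
\item[(i)] Given $\mathbf a$, the law of $\theta_{\le M}$ has relative entropy at most $M\beta^2$ from its law under $P$.
\item[(ii)] For each $v\in B$, almost surely $g_i(v)-\log\Gamma_i$ has a unique maximizer $I(v)$ over all $i\ge1$. Moreover, $a_{I(v)}\sim q_s(\cdot\mid v)$ and $Q[I(v)>M]\le900\kappa^2/M^2$.
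\end{enumerate}
\end{lemma}
\begin{proof}
Draw $(\Gamma_i,g_i^0)_{i\ge1}$ from $P$. Independently, draw i.i.d.\ actions with $\Pr[a_i=a]=\bar q_a/S$. Set
\[
g_i=g_i^0+\tilde s_{a_i},\qquad\tilde s_a=\big(\beta s_a,\ \beta-\log(K\bar q_a)\big).
\]
Lemma~\ref{lem:envelope} gives $\|\tilde s_a\|^2\le2\beta^2$. Shifting a standard Gaussian sequence by $\tilde s_a$ costs relative entropy $\|\tilde s_a\|^2/2$. This proves (i).

Fix $v$. Almost surely, $e^{g_i(v)}$ is a fixed positive multiple of
\[
f_i=\frac{S\,q_s(a_i\mid v)}{\bar q_{a_i}}\exp\Big(g_i^0(v)-\tfrac12\|\tilde v\|^2\Big).
\]
So maximizing $g_i(v)-\log\Gamma_i$ means minimizing $\Gamma_i/f_i$. The marks $(a_i,f_i)$ are i.i.d. Since $q_s(a\mid v)\le\bar q_a$ and $\|\tilde v\|^2\le2$, they satisfy
\[
\E\big[f_1\mathbf 1[a_1=a]\big]=q_s(a\mid v),\qquad\E f_1^k\le S^{k-1}e^{k(k-1)}\quad(k=1,2,3).
\]
In particular $\E f_1=1$, so the number of points with $\Gamma_i/f_i\le u$ is Poisson with mean $u$. A point added at time $t$ with mark $(a,f)$ is therefore the unique minimizer with probability $e^{-t/f}$. By (F5), the probability that there is a unique minimizer and that its action is $a$ equals
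\[
\E\Big[\mathbf 1[a_1=a]\int_0^\infty e^{-t/f_1}\,dt\Big]=q_s(a\mid v).
\]
These probabilities sum to one, so $I(v)$ exists almost surely and its action has the stated law.

Conditioning on the added point being the minimizer removes a region from the intensity of the other points. The number of them that arrive before time $t$ is then Poisson with mean at most $t$. So the index of the added point has conditional second moment at most $t^2+3t+1$. By (F5) again,
\[
\E I(v)^2\le\E\int_0^\infty(t^2+3t+1)e^{-t/f_1}\,dt=\E[2f_1^3+3f_1^2+f_1]\le(2e^6+3e^2+1)S^2\le900\kappa^2 .
\]
Markov's inequality completes the proof of (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bet}]
Put $M_j=2^j\lceil\kappa\rceil$ and $\eta_j=2^{3j/2}\eta$. Let $J\ge0$ be the largest index with $\eta_J\le1/8$, so that $4^{-J}\le C\eta$. With $\mathbf e_i$ the coordinate vectors of $\R^{M_j}$, define
\[
\Delta_0(\theta,v)=\mathbf e_{I_{M_0}(\theta,v)},\qquad\Delta_j(\theta,v)=\mathbf e_{I_{M_j}(\theta,v)}-\mathbf e_{I_{M_{j-1}}(\theta,v)}\quad(1\le j\le J).
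\]
For $\rho\in B^{M_j}$, let $h^{j,\theta}_\rho(v)=\sum_i\Delta_j(\theta,v)_i\,\rho_i$. This vector has norm at most $2$.

\emph{One strategy for each $(j,\theta)$.} Let $\chi_t^{j,\theta}=\nu_t\{(v,u):\Delta_j(\theta,v)\ne0\}$. The map $\rho\mapsto\nu_t(h_\rho^{j,\theta})$ is linear, with gradient
\[
G_t=\int\Delta_j(\theta,v)\otimes u\,d\nu_t(v,u)\in\Hs^{M_j}.
\]
We have $\|G_t\|^2\le8\chi_t^{j,\theta}$ and $\nu_t(h_\rho^{j,\theta})^2\le16\chi_t^{j,\theta}$. The strategy $(j,\theta)$ runs projected gradient ascent on $B^{M_j}$ with step $\eta_j$, starting from zero. In round $t$ it bets $\eta_jh^{j,\theta}_{\rho(t)}$, where $\rho(t)$ is the current iterate. This bet has norm at most $1/4$. Let $W_t^{j,\theta}$ be the resulting wealth.

Since $\log(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$,
\[
\log W_n^{j,\theta}\ge\eta_j\sum_t\nu_t\big(h^{j,\theta}_{\rho(t)}\big)-16\eta_j^2\sum_t\chi_t^{j,\theta}.
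\]
Together with (F1), this gives, for every $\rho\in B^{M_j}$,
\begin{equation}\label{eq:expert}
\sum_t\nu_t\big(h_\rho^{j,\theta}\big)\le\frac{M_j/2+\log W_n^{j,\theta}}{\eta_j}+20\eta_j\sum_t\chi_t^{j,\theta}.
\end{equation}

\emph{The mixture.} Let $\lambda_0,\dots,\lambda_J$ be probabilities proportional to $2^{-j}$, so that $\lambda_j\ge2^{-j-1}$. Our strategy bets
\[
F_t=\frac{\sum_j\lambda_j\E_P\big[W_{t-1}^{j,\theta}\,\eta_jh^{j,\theta}_{\rho(t)}\big]}{\sum_j\lambda_j\E_PW_{t-1}^{j,\theta}}.
\]
Then $F_t$ takes values in $\frac14B$. By induction and Fubini's theorem, its wealth is $W_t=\sum_j\lambda_j\E_PW_t^{j,\theta}$.

\emph{Comparison with a test.} Fix the batches and a test $w=w_{r,s}$. Take $Q$ from Lemma~\ref{lem:race}, and let $\rho^j=(r_{a_1},\dots,r_{a_{M_j}})$. For each $v$, we have $w(v)=\E_Qr_{a_{I(v)}}$. The sum $\sum_{j\le J}h_{\rho^j}^{j,\theta}(v)$ telescopes to $r_{a_i}$ with $i=I_{M_J}(\theta,v)$. Also $I_M(\theta,v)=I(v)$ whenever $I(v)\le M$. Part (ii) of the lemma therefore gives
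\[
\Big\|w(v)-\sum_{j\le J}\E_Qh_{\rho^j}^{j,\theta}(v)\Big\|\le C4^{-J}\le C\eta,\qquad Q[\Delta_j(\theta,v)\ne0]\le C4^{-j}.
\]
By Fubini's theorem, $\E_Q\chi_t^{j,\theta}\le C4^{-j}$.

The variable $\log W_n^{j,\theta}$ is a bounded function of $\theta_{\le M_j}$. Apply (F4) conditionally on $\mathbf a$, and use part (i) of the lemma:
\[
\E_Q\log W_n^{j,\theta}\le M_j\beta^2+\log\E_PW_n^{j,\theta}\le M_j\beta^2+j+1+\log_+W_n .
\]
Now take $\rho=\rho^j$ in \eqref{eq:expert}, average over $Q$, and sum over $j$. We obtain
\[
\sum_t\nu_t(w)\le C\eta n+\sum_{j=0}^J\left(\frac{2^j\lceil\kappa\rceil(\beta^2+\frac12)+j+1+\log_+W_n}{2^{3j/2}\,\eta}+C\,2^{-j/2}\eta n\right).
\]
The series in $j$ converge, and $\lceil\kappa\rceil(\beta^2+\frac12)\le2D$. So the right side is at most $C\big((D+\log_+W_n)/\eta+\eta n\big)$, which does not depend on $w$.
\end{proof}

\end{document}
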